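\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\fc}{{\triangledown}}
\newcommand{\ns}{{\triangleright}}
\newcommand{\ifc}{{\vartriangle}}
\newcommand{\ins}{{\triangleleft}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\all}{\nm{all}}
\newcommand{\ch}{\nm{ch}}
\newcommand{\Leg}{\mathit{Legal}}
\newcommand{\EXP}{\textup{EXPTIME}}
\newcommand{\EEXP}{\textup{2EXPTIME}}

\title{Nested Counting along Regular Paths in Finite Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'arcenas, Genev\`es, Laya\"ida and Schmitt gave an exponential-time bound for satisfiability in a logic of finite trees that counts the nodes reachable along a regular path. They restrict the paths and the fixpoints, and forbid counting under a fixpoint or under another count. We remove all these restrictions. For the two-way $\mu$-calculus on finite trees with counting along arbitrary regular paths with tests, satisfiability is \EXP-complete when constants are written in unary, and \EEXP-complete when they are written in binary. Binary constants can still be handled in exponential time in counts that are outermost, in counts over the whole tree or over the children of a node, and in counts that have no free variable and whose path expression has logarithmic length. The two completeness results also hold for emptiness and containment of navigational XPath with counts compared to constants. The lower bound shows that the exponential-time bounds previously stated for XPath with binary counting do not hold in general.
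\end{abstract}

\section{Introduction}

A cardinality constraint on an XML document is often meant to hold in many places at once. For instance, the XPath qualifier
\begin{verbatim}
  not descendant::section[count(descendant::note)>500]
\end{verbatim}
asks for one count per section. Sections may be nested and arbitrarily numerous, so there is no bound on the number of overlapping sets to be counted. A count may also feed a recursion. The formula $\mu x.\,p\vee\dia{\alpha}_{>2}x$ starts with the nodes named $p$, and repeatedly adds every node from which the path expression $\alpha$ leads to three nodes already selected.

The logic of B\'arcenas, Genev\`es, Laya\"ida and Schmitt \cite{count} counts along multidirectional path expressions, called trails. Their main theorem is that satisfiability can be decided in exponential time. It assumes that no count occurs under a fixpoint or another count, so that each count is evaluated at a single node. It also assumes that fixpoints are cycle-free, and that trails are cycle-free and have neither tests nor nested stars. Later work allows nested counts over the children of a node \cite{ijcai} or over the whole tree \cite{global}. In those two cases, the sets counted by one operator at different nodes are equal or disjoint. We treat the general case, where they overlap arbitrarily.

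\paragraph{Contributions}
We consider the two-way $\mu$-calculus on finite trees, with arbitrary alternation of fixpoints and with counting along arbitrary trails with tests. Counts may be nested, and fixpoint variables may occur both in counted formulas and in tests.
\begin{enumerate}
\item We decide satisfiability in time $2^{(n+w)^{O(1)}}$ (Theorem~\ref{thm:upper}). Here $n$ is the size of the formula with constants in binary, and $w$ is a parameter, the \emph{weight}, which is at most the largest constant. Hence the whole logic is in \EXP{} for unary constants and in \EEXP{} for binary constants. The counting operators of \cite{count,ijcai,global} all have weight $0$. A count without free variables along an XPath axis, such as the one in the qualifier above, has bounded weight whatever its constant.
\item We prove matching lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:short}). With binary constants, the logic of \cite{count} becomes \EEXP-hard as soon as either of its two restrictions on the position of counts is lifted. When counts may contain free variables, trails of bounded length suffice for \EEXP-hardness.
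\item Emptiness, containment and equivalence for navigational XPath with counts compared to constants are \EXP-complete in unary and \EEXP-complete in binary (Corollary~\ref{cor:xpath}). The second result corrects the bounds stated for XPath in \cite{count,global}.
\end{enumerate}
The exponent in our upper bound is polynomial. We do not improve the linear exponent stated in \cite{count} for the fragment studied there.

\paragraph{Outline}
Section~\ref{sec:logic} defines the logic and the weight of a formula, and Section~\ref{sec:xml} derives the consequences for XPath. Section~\ref{sec:algo} contains the algorithm and its analysis, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:related} discusses earlier results and the techniques we borrow.

\section{The Full Counting Logic}\label{sec:logic}

\subsection{Trees}

As in \cite{count}, trees are finite and binary. A node has at most one $\fc$-successor and at most one $\ns$-successor. When the tree encodes an XML document, these are its first child and its next sibling. The converse modalities are $\ifc$ and $\ins$. We write $\overline m$ for the converse of a modality $m$, and $v\cdot m$ for the node reached from $v$ by $m$, if there is one.

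Each node has exactly one \emph{name}. We also allow auxiliary propositions, called \emph{marks}, any number of which may hold at a node. The upper bounds allow marks in the input, and the lower bounds do not use them.

\subsection{Syntax of Trails and Formulas}

Let $p$ range over names and marks, $m$ over modalities, and $k$ over $\mathbb N$.
\begin{align*}
\alpha &::= m \;\mid\; \phi? \;\mid\; (\alpha,\alpha) \;\mid\; (\alpha|\alpha) \;\mid\; \alpha^\star\\
\phi &::= \top \;\mid\; p \;\mid\; x \;\mid\; \neg\phi \;\mid\; \phi\vee\phi \;\mid\; \dia m\phi \;\mid\; \dia\alpha_{>k}\phi \;\mid\; \mu x.\phi
\end{align*}
In $\mu x.\phi$, every free occurrence of $x$ in $\phi$, including those in tests, lies under an even number of negations. Distinct binders bind distinct variables. A formula is \emph{closed} if it has no free variable, tests included. The \emph{length} $\ell(\alpha)$ of a trail is its number of modalities, operators and tests, where a test counts as one symbol whatever formula it contains.

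The other Boolean connectives, greatest fixpoints, and the comparisons $\le k$ and $=k$ are the usual abbreviations. We also write
\begin{gather*}
\dia\alpha\phi=\dia\alpha_{>0}\phi,\qquad \Box\phi=\neg\dia\all\neg\phi,\\
\all=(\ifc|\ins)^\star,(\fc|\ns)^\star,\qquad \ch=\fc,\ns^\star .
\end{gather*}
The converse trail $\overline\alpha$ is obtained by reversing concatenations and replacing each modality by its converse, leaving tests unchanged.

\subsection{Semantics}

Given a tree and a valuation $V$ of the variables, a formula denotes a set of nodes $\sem\phi_V$. Propositions, variables and Boolean connectives have their usual meaning. The formula $\dia m\phi$ holds at $v$ if $v\cdot m$ exists and satisfies $\phi$. The formula $\mu x.\phi$ denotes the least fixpoint of $Y\mapsto\sem\phi_{V[Y/x]}$.

A trail is a regular expression that matches walks in the tree: $m$ makes one step, and $\phi?$ stays at the current node provided that it satisfies $\phi$. Let $\alpha(v)$ be the set of end nodes of the matching walks that start at $v$. Then
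\[
\sem{\dia\alpha_{>k}\phi}_V=\{v : |\alpha(v)\cap\sem\phi_V|>k\}.
\]
Thus nodes are counted, not walks. The trail $\all$ reaches every node, so $\Box\phi$ says that $\phi$ holds everywhere. A closed formula is \emph{satisfiable} if it holds at some node of some tree.

\subsection{The Weight of a Formula}

A \emph{count} is an occurrence of a subformula $\dia\alpha_{>k}\psi$. It is \emph{outermost} if the only operators above it are Boolean connectives and one-step modalities $\dia m$. Its \emph{weight} is given by the first line that applies:
\[
\begin{array}{ll}
0 & \text{if it is outermost, or if $\alpha$ is $\all$ or $\ch$;}\\
\min(k,2^{\ell(\alpha)}) & \text{if it is closed;}\\
k & \text{otherwise.}
\end{array}
\]
The weight of a formula is the largest weight of its counts, or $0$ if it has none. In \cite{count} all counts are outermost. Counting children \cite{ijcai} uses the trail $\ch$, and global counting \cite{global} uses the trail $\all$.

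\section{Application to XPath}\label{sec:xml}

We consider the following extension of the Core XPath fragment of \cite{count}. Paths are built from steps $\text{axis::name}$ and $\text{axis::}*$ by composition, union, Kleene star and qualifiers. Qualifiers are Boolean combinations of paths and of comparisons between $\text{count}(P)$ and a constant, where the path $P$ may contain further counts. At top level only, paths may be made absolute and combined by intersection and difference. An expression denotes a binary relation on the nodes of a document. The documents may be restricted by a closed formula of weight $0$, such as the translation of a regular tree type \cite{pldi}.

\begin{corollary}\label{cor:xpath}
Emptiness, containment and equivalence of these expressions are \EXP-complete for unary constants and \EEXP-complete for binary constants. With binary constants they are in \EXP{} if every counted path has length $O(\log n)$, where $n$ is the input size and a qualifier counts as one symbol.
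\end{corollary}

\begin{proof}
Each axis is a fixed trail. For instance, child is $\ch$, descendant is $\ch,\ch^\star$, and following-sibling is $\ns,\ns^\star$. Give each qualifier $q$ a fresh mark $z_q$. A path $P$ then becomes a trail $\alpha_P$ of linear length, in which $[q]$ is the test $z_q?$. Define the marks by formulas $\Box(z_q\leftrightarrow\theta_q)$. If $q$ is a Boolean combination of qualifiers, $\theta_q$ is the same combination of their marks. If $q$ is a path or a comparison, $\theta_q$ is a Boolean combination of at most two formulas $\dia{\alpha_P}_{>k}\top$.

Take two more marks $s,t$ and require $s\wedge\dia\all_{=1}s\wedge\dia\all_{=1}t$. Require also that the root has no next sibling. The marked pair belongs to $P$ exactly when $\dia{\alpha_P}t$ holds; for an absolute path we add a test for the root. Top-level operations become Boolean connectives. So non-emptiness, non-containment and non-equivalence reduce to satisfiability in polynomial time. The weight is polynomial if the constants are unary or the counted paths have logarithmic length, and the upper bounds follow from Theorem~\ref{thm:upper}. The lower bounds follow from Theorem~\ref{thm:lower}, since emptiness is a special case of the other two problems.
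\end{proof}

Linear translations of XPath with counting into formulas of weight $0$ are stated in \cite[Lemma~3.1]{count} and \cite[Theorem~3.8]{global}. The expressions of Theorem~\ref{thm:lower} belong to the XPath fragments of both papers. Since $\EXP\neq\EEXP$, no polynomial-time translation of these fragments, with binary constants, into formulas of weight $0$ can preserve satisfiability. Both translations name the starting node of a count by a nominal. This does not capture a qualifier that must be evaluated at many nodes, as in the first example of the introduction. The membership in \EXP{} of the two \emph{logics} is not affected, and follows again from Theorem~\ref{thm:upper}.

\section{Satisfiability Algorithm}\label{sec:algo}

\subsection{Overview}

The algorithm removes all nonzero constants, at the price of fresh marks, and then calls a decision procedure for the two-way $\mu$-calculus.

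The main idea is to count colours instead of nodes. If a trail reaches more than $k$ colours, then it reaches more than $k$ nodes. For the opposite direction, we mark edges so as to certify that two walks ending in the same colour end at the same node. This gives a lower and an upper estimate of a count. Inside a fixpoint, a count is evaluated on many different arguments, and a colouring with few colours cannot be exact on all of them. We show that it suffices to be exact on one increasing chain of arguments, and that $O(k\,\ell(\alpha))$ colours achieve this on any chain.

\subsection{Preliminaries}

The input is an ordinary formula. Intermediate formulas are stored with \emph{sharing}: a subformula used several times is stored once, and each variable has a single binder. Trails are written out, but the formulas in their tests are shared. In particular, a Boolean circuit is a formula of linear size. We use the following form of Vardi's theorem.

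\begin{proposition}[\cite{vardi}]\label{prop:vardi}
Satisfiability of a closed formula of size $s$ with sharing, all of whose constants are $0$, is decidable in time $2^{s^{O(1)}}$.
\end{proposition}

We recall why this form follows. Trails are removed by rewriting $\dia{\alpha,\beta}\psi$ to $\dia\alpha\dia\beta\psi$, $\dia{\alpha|\beta}\psi$ to $\dia\alpha\psi\vee\dia\beta\psi$, $\dia{\chi?}\psi$ to $\chi\wedge\psi$, and $\dia{\alpha^\star}\psi$ to $\mu y.\psi\vee\dia\alpha y$. With sharing this has linear cost, as does passing to negation normal form. The usual two-way alternating parity automaton has one state per stored subformula. By \cite{vardi}, it has an equivalent nondeterministic parity tree automaton with exponentially many states and polynomially many priorities, whose emptiness is decidable in exponential time. Finite trees are padded to infinite ones, and a least fixpoint checks that the original part is finite.

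Consider a count $o=\dia\alpha_{>k}\psi$. Its \emph{arguments} are the formulas tested in the trail $\alpha,\psi?$. Let $\beta$ be this trail with the arguments replaced by placeholder variables $\vec Z=Z_1,\dots,Z_r$. On a given tree, $o$ applies to its arguments the monotone operator
\[
f_o(\vec Z)=\{v:|\beta(v)|>k\}.
\]
Tuples of node sets are ordered by componentwise inclusion, and a \emph{chain} is a linearly ordered set of tuples.

Fix a nondeterministic word automaton for $\beta$. It has a set $Q$ of $O(\ell(\alpha))$ states, an initial state $q_0$ and a single final state $q_f$. Its transitions are labelled by modalities, tests or $\epsilon$. Let $\delta_m\subseteq Q^2$ consist of the transitions labelled $m$. Given $\vec Z$, let $\tau_v\subseteq Q^2$ consist of the $\epsilon$-transitions and the tests that succeed at $v$. The \emph{run graph} has as vertices the pairs $(v,q)$ of a node and a state. It has an edge $(v,q)\to(v,q')$ for $(q,q')\in\tau_v$, and an edge $(v,q)\to(v\cdot m,q')$ for $(q,q')\in\delta_m$. Its paths are called \emph{runs}. We have $t\in\beta(v)$ if and only if there is a run from $(v,q_0)$ to $(t,q_f)$.

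\subsection{The Algorithm}

Let $\phi$ be a closed formula of size $n$ and weight $w$. All marks introduced below are fresh, and different counts receive different marks.

\paragraph{Stage 1: outermost counts}
Take a mark $s$. Consider an outermost count $\dia\alpha_{>k}\psi$, and let $m_1,\dots,m_j$ be the modalities above it, from the outside in. Replace it by
\[
\dia\all_{>k}\bigl(\psi\wedge\dia{\overline\alpha,\overline{m_j},\dots,\overline{m_1}}s\bigr).
\]
Do this for every outermost count of $\phi$, and conjoin $s\wedge\dia\all_{\le1}s$. Call the result $\phi_1$. By the definition of weight, every count of $\phi_1$ with $k\ge1$ is of one of the following kinds, and we assign it the first that applies:
\begin{itemize}
\item[(a)] $k\le w$;
\item[(b)] its trail is $\all$ or $\ch$;
\item[(c)] it is closed and $2^{\ell(\alpha)}\le w$.
\end{itemize}

\paragraph{Stage 2: estimates}
For each count $o$ of kind (a) or (b) we define a closed formula $\Leg_o$, a lower estimate $U_o(\vec Z)$ and an upper estimate $O_o(\vec Z)$. Both estimates are positive in $\vec Z$.

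For kind (a), let $D=|Q|(k+1)$, and take marks $\nm{col}_c$ and $\nm{edge}_c$ for $1\le c\le D$. A node has \emph{colour} $c$ if it is marked $\nm{col}_c$. An edge of the tree is a \emph{$c$-edge} if its lower end is marked $\nm{edge}_c$; it may be a $c$-edge for several $c$. The formula $\Leg_o$ says:
\begin{quote}
every node has exactly one colour, and, for each $c$, no two distinct nodes of colour $c$ are joined by a path of $c$-edges.
\end{quote}
To express the second condition, let $h_c=\nm{edge}_c\wedge\dia{((\fc|\ns),\nm{edge}_c?)^\star}\nm{col}_c$. Looking at the highest node of a path, we see that the condition holds if and only if every node satisfies at most one of $\nm{col}_c$, $\dia\fc h_c$ and $\dia\ns h_c$.

Let $\beta^c$ be the trail defined by
\begin{align*}
m^c&=m,(\neg\nm{edge}_c)? \quad (m\in\{\fc,\ns\}), & (\alpha_1,\alpha_2)^c&=(\alpha_1^c,\alpha_2)\,|\,(\alpha_1,\alpha_2^c),\\
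m^c&=(\neg\nm{edge}_c)?,m \quad (m\in\{\ifc,\ins\}), & (\alpha_1|\alpha_2)^c&=\alpha_1^c\,|\,\alpha_2^c,\\
(Z?)^c&=(\neg\top)?, & (\alpha_1^\star)^c&=\alpha_1^\star,\alpha_1^c,\alpha_1^\star.
\end{align*}
It has length $O(\ell(\beta)^2)$. It matches exactly the walks matched by $\beta$ that use some edge which is not a $c$-edge. We put
\[
U_o=\mathit{More}_k\bigl(\dia\beta\nm{col}_1,\dots,\dia\beta\nm{col}_D\bigr),
\qquad
O_o=U_o\vee\bigvee_{c=1}^D\dia{\beta^c}\nm{col}_c .
\]
Here $\mathit{More}_k$ is a monotone circuit of size $O(Dk)$ saying that more than $k$ of its inputs are true.

For kind (b) there is a single argument $Z$. We take marks $z,z'$ and put $\Leg_o=\top$ and
\[
U_o=\dia\alpha_{>k}z\wedge\neg\dia\alpha(z\wedge\neg Z),
\qquad
O_o=\dia\alpha_{>k}z'\vee\dia\alpha(\neg z'\wedge Z).
\]

Now transform $\phi_1$ bottom-up. A count $o$ of kind (a) or (b) is replaced by $U_o$ if it lies under an even number of negations in $\phi_1$, and by $O_o$ otherwise. The transformed arguments are substituted for $\vec Z$, with sharing. Let $\phi_2$ be the conjunction of the result with all the formulas $\Leg_o$.

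\paragraph{Stage 3: closed counts}
Every count with $k\ge1$ that remains in $\phi_2$ is closed, and its trail is $\all$ or $\ch$ or satisfies $2^{\ell(\alpha)}\le w$. We remove these counts one at a time. For a count $o$, we use marks to store in binary, at every node $v$, tables
\[
E(v,m)\subseteq Q^2,\qquad C(v,m,S)\in\{0,\dots,k+1\},
\]
for all modalities $m$ and all $S\subseteq Q$. If $v\cdot m$ does not exist, the entries must be $\emptyset$ and $0$. Otherwise let $u=v\cdot m$. Write $;$ for composition of relations, $^*$ for reflexive transitive closure, and $[\cdot]\in\{0,1\}$ for a truth value. Put
\[
\Lambda=\Bigl(\tau_u\cup\bigcup_{m'\ne\overline m}E(u,m')\Bigr)^*,
\]
and let $S'$ be the image of $S$ under $\delta_m;\Lambda$. The entries must satisfy
\begin{align}
E(v,m)&=\delta_m;\Lambda;\delta_{\overline m},\label{eq:E}\\
C(v,m,S)&=\min\Bigl(k+1,\ [q_f\in S']+\sum_{m'\neq\overline m}C(u,m',S')\Bigr).\label{eq:C}
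\end{align}
These conditions at $v$ form a Boolean circuit over the marks and the arguments of $o$ at $v$ and its neighbours. Using one-step modalities, they are expressed by a closed formula $\mathit{Rec}_o$. Next, let $S_v$ be the image of $\{q_0\}$ under $(\tau_v\cup\bigcup_mE(v,m))^*$, and let $\mathit{Out}_o$ be a circuit expressing
\begin{equation}\label{eq:out}
[q_f\in S_v]+\sum_mC(v,m,S_v)>k .
\end{equation}
Replace $o$ by $\mathit{Out}_o$ and conjoin $\Box\mathit{Rec}_o$. The arguments of $o$ are closed, so it does not matter that the circuits are not monotone. They are also shared, so the number of stored counts with $k\geq1$ decreases. Let $\phi_3$ be the final formula.

\paragraph{Stage 4: decision}
Decide the satisfiability of $\phi_3$ by Proposition~\ref{prop:vardi}.

\begin{lemma}\label{lem:exact}
Stages 1 and 3 preserve both satisfiability and unsatisfiability.
\end{lemma}

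\begin{proof}
The truth of $\phi$ at $v$ depends on an outermost count only through its value at $v\cdot m_1\cdots m_j$, if that node exists. If $s$ marks exactly $v$, the replacement counts the same nodes. This proves the claim for Stage 1.

For Stage 3, let $T(v,m)$ be the component of $u=v\cdot m$ after the edge between $v$ and $u$ is deleted. It is the disjoint union of $\{u\}$ and the sets $T(u,m')$ with $m'\ne\overline m$. By induction on $|T(v,m)|$, equations \eqref{eq:E} and \eqref{eq:C} have exactly one solution, with the following meaning.
\begin{itemize}
\item $E(v,m)$ contains $(q,q')$ if and only if some run from $(v,q)$ to $(v,q')$ moves to $u$ at its first step and stays in $T(v,m)$ until its last step.
\item $C(v,m,S)$ is the number, truncated at $k+1$, of nodes $t$ such that $(t,q_f)$ is reached from $\{v\}\times S$ by a run that moves to $u$ at its first step and then stays in $T(v,m)$.
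\end{itemize}
Indeed, cutting a run at its visits to $u$ shows that $\Lambda$ describes the runs from $u$ to $u$ inside $T(v,m)$. This gives the first item. For the second, cut the run at its last visit to $u$. The disjointness above ensures that no node is counted twice.

Likewise, cutting a run from $(v,q_0)$ at its last visit to $v$ shows that \eqref{eq:out} holds if and only if $o$ holds at $v$. So every tree can be marked to satisfy $\Box\mathit{Rec}_o$, and then $\mathit{Out}_o$ and $o$ denote the same set.
\end{proof}

\subsection{Soundness}

\begin{lemma}\label{lem:sandwich}
Let $o$ be of kind (a) or (b). In a tree satisfying $\Leg_o$, we have $U_o(\vec Z)\subseteq f_o(\vec Z)\subseteq O_o(\vec Z)$ for all $\vec Z$.
\end{lemma}

\begin{proof}
For kind (a), the first inclusion holds because each node has a single colour. For the second, suppose that $|\beta(v)|>k$ and that $U_o$ fails at $v$. Then two distinct nodes $t,t'\in\beta(v)$ have the same colour $c$. Choose matching walks from $v$ to $t$ and to $t'$. If both used only $c$-edges, a path of $c$-edges would join $t$ and $t'$. So one of them matches $\beta^c$, and $O_o$ holds at $v$.

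For kind (b), $U_o$ exhibits more than $k$ nodes of $\alpha(v)\cap Z$. If $O_o$ fails at $v$, then all nodes of $\alpha(v)\cap Z$ are marked $z'$, and at most $k$ nodes of $\alpha(v)$ are so marked.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If $\phi_3$ is satisfiable, then so is $\phi$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exact}, $\phi_2$ has a model. For an occurrence $\theta$ of a subformula of $\phi_1$, let $\theta'$ be its transform in Stage 2. We claim that, for all valuations $V$ in this model, $\sem{\theta'}_V\subseteq\sem\theta_V$ if $\theta$ lies under an even number of negations, and $\sem{\theta'}_V\supseteq\sem\theta_V$ otherwise. This follows by induction on $\theta$. For a count we use the monotonicity of $f_o$ and, if the count is replaced, Lemma~\ref{lem:sandwich}. For a fixpoint we use that a pointwise smaller monotone map has a smaller least fixpoint. The other cases are immediate. Hence $\phi_1$ is satisfiable, and so is $\phi$ by Lemma~\ref{lem:exact}.
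\end{proof}

\subsection{Completeness}

Fix a tree. We first identify the arguments on which the estimates need to be exact. Let $g=(g_o)$ be a family of monotone operators, one for each count. We write $\sem\theta^g_V$ for the semantics in which each count $o$ applies $g_o$ to its arguments instead of $f_o$.

\begin{lemma}\label{lem:chain}
Let $\theta$ be a closed formula. There are chains $\mathcal C_o$, one for each count $o$ of $\theta$, such that $\sem\theta^g=\sem\theta$ whenever every $g_o$ is monotone and agrees with $f_o$ on $\mathcal C_o$.
\end{lemma}

\begin{proof}
We prove a stronger statement for every subformula $\eta$ of $\theta$. Each free variable of $\eta$ occurs in $\eta$ only positively or only negatively. Call a sequence of valuations $V_1,\dots,V_s$ \emph{ascending for $\eta$} if it is nondecreasing on the positive variables and nonincreasing on the negative ones. Then $\sem\eta^g_{V_i}$ is nondecreasing in $i$ for every monotone family $g$, including $f$. We show by induction on $\eta$ that, for each ascending sequence, there are chains for the counts of $\eta$ such that agreement on them implies
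\[
\sem\eta^g_{V_i}=\sem\eta_{V_i}\qquad(1\le i\le s).
\]

Atoms need no chain. For disjunctions and one-step modalities, apply the hypothesis to the immediate subformulas with the same sequence. For a negation, use the reversed sequence. For a count $o$, apply the hypothesis to each argument, and let $\mathcal C_o$ consist of the tuples of values of the arguments under $V_1,\dots,V_s$. The sequence is ascending for each argument, so $\mathcal C_o$ is a chain. Since counts are occurrences, each of them receives only one chain.

Let $\eta=\mu x.\psi$. Put $F_i(Y)=\sem\psi_{V_i[Y/x]}$, let $P_i$ be the least fixpoint of $F_i$, and let $P_0=\emptyset$. The maps $F_i$ are pointwise nondecreasing in $i$, so $P_{i-1}\subseteq F_i(P_{i-1})$ and $P_{i-1}\subseteq P_i$. Therefore the sequence
\[
Y_{i,0}=P_{i-1},\qquad Y_{i,j+1}=F_i(Y_{i,j})
\]
is nondecreasing and stays inside $P_i$. It reaches a fixpoint at some index $j_i$, and this fixpoint must be $P_i$. The valuations $V_i[Y_{i,j}/x]$ with $j\le j_i$, listed in the lexicographic order of $(i,j)$, are ascending for $\psi$. Take the chains that the hypothesis gives for this sequence.

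Let $g$ agree with $f$ on these chains. Put $G_i(Y)=\sem\psi^g_{V_i[Y/x]}$, let $P'_i$ be its least fixpoint, and let $P'_0=\emptyset$. We have $G_i(Y_{i,j})=F_i(Y_{i,j})$ for all $j\le j_i$. In particular $P_i$ is a fixpoint of $G_i$, so $P'_i\subseteq P_i$. We prove the reverse inclusion by induction on $i$. First, $Y_{i,0}=P_{i-1}=P'_{i-1}\subseteq P'_i$. Next, $Y_{i,j}\subseteq P'_i$ implies $Y_{i,j+1}=G_i(Y_{i,j})\subseteq G_i(P'_i)=P'_i$. Hence $P_i\subseteq P'_i$.
\end{proof}

We now show that the estimates can be made exact on any chain, however long.

\begin{lemma}\label{lem:colour}
Let $o$ be of kind (a) or (b), and let $\vec Z^1\subseteq\dots\subseteq\vec Z^s$ be a chain. The marks of $o$ can be placed so that $\Leg_o$ holds and $U_o(\vec Z^i)=f_o(\vec Z^i)=O_o(\vec Z^i)$ for all $i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sandwich}, it suffices to satisfy $\Leg_o$ and to ensure, on the chain, that $U_o$ holds where $f_o$ holds and that $O_o$ fails where $f_o$ fails.

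For kind (b), order the nodes linearly so that each $Z^i$ is an initial segment. Any two sets $\alpha(v)$ are equal or disjoint. In each of them, mark the first $k+1$ nodes with $z$ and the first $k$ nodes with $z'$, marking all nodes if there are fewer. If $|\alpha(v)\cap Z^i|>k$, the first $k+1$ nodes of $\alpha(v)$ lie in $Z^i$, and $U_o$ holds at $v$. Otherwise all of $\alpha(v)\cap Z^i$ is marked $z'$, and $O_o$ fails at $v$.

For kind (a) we proceed in three steps. Let $H_i$ be the run graph for $\vec Z^i$, so that $H_1\subseteq\dots\subseteq H_s$. For a vertex $\gamma$, let $R_i(\gamma)$ be the set of nodes $t$ such that $(t,q_f)$ is reachable from $\gamma$ in $H_i$.

\emph{Witnesses.} We maintain a set of nodes $L(\gamma)$ for each vertex $\gamma$. Initially $L(t,q_f)=\{t\}$ for every node $t$, and the other sets are empty. In rounds $i=1,\dots,s$, we apply the following rule for as long as possible:
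\begin{quote}
if $\gamma\to\gamma'$ is an edge of $H_i$, $|L(\gamma)|\le k$, and $t\in L(\gamma')\setminus L(\gamma)$, then add $t$ to $L(\gamma)$.
\end{quote}
Nothing is ever removed. Let $L_i(\gamma)$ be the set after round $i$. Clearly $L_i(\gamma)\subseteq R_i(\gamma)$ and $|L_i(\gamma)|\le k+1$. Moreover,
\begin{equation}\label{eq:small}
|L_i(\gamma)|\le k\quad\text{implies}\quad L_i(\gamma)=R_i(\gamma).
\end{equation}
Indeed, as the rule no longer applies, each successor $\gamma'$ of such a $\gamma$ satisfies $L_i(\gamma')\subseteq L_i(\gamma)$, and hence $|L_i(\gamma')|\le k$. Repeating this along a run to $(t,q_f)$ gives $t\in L_i(\gamma)$.

\emph{Colours.} The \emph{region} of a node $t$ is the set of nodes $v$ such that $t\in L_s(v,q)$ for some $q$. It contains $t$. It is connected, because the rule copies $t$ only within a node or between adjacent nodes. Each node belongs to the regions of at most $|Q|(k+1)=D$ nodes.

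Process the nodes $t$ by nondecreasing depth of the highest node of their region. If an earlier region meets the current one at $u$, it contains the whole path from its own highest node to $u$. It therefore contains the highest node of the current region. So at most $D-1$ earlier nodes have a region meeting that of $t$, and we give $t$ a colour different from theirs. In the end, distinct nodes of the same colour have disjoint regions.

Make an edge a $c$-edge if both its ends lie in the region of one node of colour $c$. By disjointness, a nonempty path of $c$-edges stays in the region of a single node $t$ of colour $c$. A node $t'$ of colour $c$ on this path also lies in its own region, so $t'=t$. Thus $\Leg_o$ holds.

\emph{Exactness.} Fix $i$ and $v$, and let $\gamma=(v,q_0)$, so that $\beta(v)=R_i(\gamma)$.

Suppose that $|R_i(\gamma)|>k$. By \eqref{eq:small}, $L_i(\gamma)$ consists of $k+1$ nodes of $\beta(v)$. Their regions all contain $v$, so their colours are distinct, and $U_o$ holds at $v$.

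Suppose that $|R_i(\gamma)|\le k$. Then $U_o$ fails at $v$. Consider any run in $H_i$ from $\gamma$ to a vertex $(t,q_f)$, and let $c$ be the colour of $t$. Each vertex $\gamma'$ of the run satisfies $t\in R_i(\gamma')\subseteq R_i(\gamma)$. Hence $|L_i(\gamma')|\le k$, and $t\in L_i(\gamma')$ by \eqref{eq:small}. So the run stays in the region of $t$ and uses only $c$-edges. It follows that every formula $\dia{\beta^c}\nm{col}_c$ fails at $v$, and so does $O_o$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If $\phi$ is satisfiable, then so is $\phi_3$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exact}, $\phi_1$ has a model. Apply Lemma~\ref{lem:chain} to $\phi_1$ in this tree. For each count $o$ of kind (a) or (b), place its marks according to Lemma~\ref{lem:colour} for the chain $\mathcal C_o$. These choices do not interfere, since the marks are fresh and distinct. Let $g_o$ be the estimate chosen for $o$ in Stage 2, and let $g_o=f_o$ for the other counts. Each $g_o$ is monotone and agrees with $f_o$ on $\mathcal C_o$. So the transform of $\phi_1$ denotes $\sem{\phi_1}^g=\sem{\phi_1}\neq\emptyset$. All the formulas $\Leg_o$ hold, so $\phi_2$ is satisfiable, and Lemma~\ref{lem:exact} concludes the proof.
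\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:upper}
Satisfiability over finite trees of a closed formula of weight $w$ and size $n$, with constants in binary, is decidable in time $2^{(n+w)^{O(1)}}$. In particular, satisfiability is in \EEXP. It is in \EXP{} for every class of formulas of polynomially bounded weight, and hence for unary constants.
\end{theorem}

\begin{proof}
The algorithm is correct by Theorems~\ref{thm:sound} and~\ref{thm:complete}. The formula $\phi_1$ has size polynomial in $n$, and has $O(n)$ counts. For kind (a) we have $D=O(nw)$, so $\Leg_o$, $U_o$ and $O_o$ have size polynomial in $n+w$. For kind (b) their size is polynomial in $n$. As arguments are shared, these sizes add up over the counts, whatever their nesting.

Stage 3 removes $O(n)$ stored counts. For each of them, $2^{|Q|}=2^{O(\ell(\alpha))}$ is polynomial in $w+2$, and a table entry has polynomially many bits in $n$. Conditions \eqref{eq:E}--\eqref{eq:out} can be checked in time polynomial in the size of the tables, so they have circuits of polynomial size. Thus $\phi_3$ is computed in time $(n+w)^{O(1)}$, and Proposition~\ref{prop:vardi} gives the bound. Finally, $w$ is at most the largest constant, which is at most $2^n$.
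\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use the facts that \EEXP{} is alternating exponential space and that \EXP{} is alternating polynomial space \cite{cks}. Fix an alternating machine all of whose computations halt, and an input on which it uses at most $N-2$ cells, where $N=2^e$. Configurations are words of length $N$ over a fixed alphabet $\Delta$, and the symbol under the head also carries the state. The first and last cells remain blank.

We may assume that a non-halting configuration has two successors, indexed by $b\in\{0,1\}$. The symbol of successor $b$ at position $a$ is $\nm{step}_b(\sigma_{-1},\sigma_0,\sigma_1)$ for a fixed function $\nm{step}_b$, where $\sigma_d$ is the current symbol at position $a+d$ modulo $N$. A set $J\subseteq\{0,1\}$ \emph{fits} an accepting state if it is empty, an existential state if it is a singleton, and a universal state if it is $\{0,1\}$. Nothing fits a rejecting state. The input is accepted if and only if there is an \emph{accepting tree}: a finite tree of configurations, rooted at the initial one, in which the children of each configuration are its successors indexed by a fitting set. We give the initial configuration the index $b=\iota$.

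\subsection{Closed Counts along Long Trails}

\begin{theorem}\label{thm:lower}
The following problems are \EEXP-hard for binary constants and \EXP-hard for unary constants:
\begin{enumerate}
\item satisfiability in the logic of \cite{count}, when a closed count may occur under a fixpoint;
\item satisfiability in that logic, when a closed count may occur under another count;
\item non-emptiness of XPath expressions with Boolean qualifiers and the axes self, child, parent, descendant and ancestor, with a single occurrence of \textup{count}, and without union, intersection, difference or star.
\end{enumerate}
\end{theorem}

\begin{proof}
To read position $a$ of the previous configuration, we count the cells of that configuration that have an address other than $a$ or a symbol other than the expected one. The expected symbol is correct exactly when this number is at most $N-1$.

We give one construction with two readings. For the logic, ``successor'' and ``ancestor'' refer to the binary tree. Having a successor named $p$ is $\dia\fc p\vee\dia\ns p$, and having an ancestor named $p$ is the cycle-free formula $\mu x.\dia\ifc(p\vee x)\vee\dia\ins(p\vee x)$. For XPath, these properties are $\text{child::}p$ and $\text{ancestor::}p$ in the document.

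\emph{Shape of the tree.} Let $r=2e+|\Delta|$, and identify $\{1,\dots,r\}$ with the disjoint union of $\{1,\dots,e\}\times\{0,1\}$ and $\Delta$. For an address $a$ with bits $a_1,\dots,a_e$ and a symbol $\sigma$, put
\[
I(a,\sigma)=\{(j,a_j):1\le j\le e\}\cup\{\sigma\}.
\]
These sets are distinct and have the same size, so none contains another. Let $h=e+4$, $\lambda=h+r$ and $B=\lambda+2$. The root is named $\nm{stem}_{\iota,1}$, and nodes must have successors as follows.
\[
\begin{array}{l|l}
\text{name} & \text{required successors}\\ \hline
\nm{stem}_{b,j}\ (j<\lambda) & \nm{stem}_{b,j+1}\\
\nm{stem}_{b,\lambda} & \nm{cfg}_{b,J}\text{ for some }J\subseteq\{0,1\}\\
\nm{cfg}_{b,J} & \nm{top}_{b,J}\text{ and }\nm{fork}_J\\
\nm{fork}_J & \nm{stem}_{b',1}\text{ for each }b'\in J\\
\nm{top}_{b,J} & \nm{bit}_{1,0}\text{ and }\nm{bit}_{1,1}\\
\nm{bit}_{j,0},\ \nm{bit}_{j,1}\ (j<e) & \nm{bit}_{j+1,0}\text{ and }\nm{bit}_{j+1,1}\\
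\nm{bit}_{e,0},\ \nm{bit}_{e,1} & \nm{cell}_{\sigma_{-1},\sigma_0,\sigma_1,\sigma}\text{ for some symbols in }\Delta\\
\nm{cell}_{\sigma_{-1},\sigma_0,\sigma_1,\sigma} & \nm{left}\text{ and }\nm{right}\\
\nm{left} & \nm{ans}\text{ and }\nm{qry}_0\\
\nm{right} & \nm{qry}_{-1}\text{ and }\nm{qry}_1\\
\nm{ans},\ \nm{qry}_d & \nm t_1\\
\nm t_i\ (i<r) & \nm t_{i+1}
\end{array}
\]
Starting at the root and choosing one successor for each requirement gives a subtree, which we call a \emph{skeleton}. In it, each $\nm{cfg}$ node owns $N$ cells, one per address. Each cell has one \emph{answer port} $\nm{ans}$ and three \emph{query ports} $\nm{qry}_d$. The ports lie $h$ levels below their $\nm{cfg}$ node, and the next $\nm{cfg}$ nodes lie $B$ levels below it.

At or below a port of the skeleton, the names of the node and of its ancestors determine the kind of port, the address $a$, the four symbols of the cell and, through $\nm{top}_{b,J}$, the values $b$ and $J$. So the following conditions are Boolean combinations, of polynomial size, of name, successor and ancestor tests.
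\begin{itemize}
\item[(i)] At an answer port, $\sigma$ is the symbol at position $a$ of the initial configuration if $b=\iota$, and is $\nm{step}_b(\sigma_{-1},\sigma_0,\sigma_1)$ otherwise. If $\sigma$ carries a state, then $J$ fits it.
\item[(ii)] Below an answer port, $\nm t_i$ has a successor named $\nm{flag}$ if $i\in I(a,\sigma)$. Below a port $\nm{qry}_d$, it has one if $i\notin I(a+d,\sigma_d)$. For the logic, this successor must be the $\ns$-successor.
\end{itemize}
We call this successor \emph{flag $i$} of the port, and add it to the skeleton.

\emph{The count.} Let $\nm{dn}=(\fc|\ns)$ and $\nm{up}=(\ifc|\ins)$. Exponents below abbreviate repetitions that are written out. For the logic we count the nodes named $\nm{ans}$ along the trail
\[
\nm{dn}^\star,\ (\ins,\nm{up}^{2B-1})^\star,\ (\nm{dn}^{B-1},\ns)^\star,\ \nm{up}^\star .
\]
It has no tests and no nested stars, and each star moves only downwards or only upwards. It is therefore a trail in the sense of \cite{count}. For XPath we count along
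\begin{multline*}
\text{descendant::flag}/(\text{parent::}*)^{2B}/(\text{child::}*)^{B-1}/\\
\text{child::flag}/\text{ancestor::ans}.
\end{multline*}
The last condition is:
\begin{itemize}
\item[(iii)] At a node $\nm t_1$ below a query port with $b\neq\iota$, the count is at most $N-1$.
\end{itemize}
Let $\theta$ be the conjunction of the successor requirements and of (i)--(iii). We assert that the current node is the root, that it is named $\nm{stem}_{\iota,1}$, and that $\theta$ holds everywhere. For the three problems, the last assertion is written respectively as
\begin{gather*}
\mu x.\ \theta\wedge(\neg\dia\fc\top\vee\dia\fc x)\wedge(\neg\dia\ns\top\vee\dia\ns x),
\qquad \dia{\nm{dn}^\star}_{\le0}\neg\theta,\\
\theta\text{ and not descendant::}{*}[\text{not }\theta].
\end{gather*}

\emph{A model yields an accepting tree.} Choose a skeleton. Let $c$ be a $\nm{cfg}$ node, and let $c'$ be one of the next $\nm{cfg}$ nodes below it. Measure depth relative to $c$. Flag $i$ of a port of $c'$ has depth $B+h+i+1$. Going up $2B$ steps leads to depth $h+i-\lambda-1$, that is, to node number $h+i$ of the stem above $c$. From there, $B$ steps down lead to flag $i$ of any port of $c$ that has one.

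Hence the count below a port $\nm{qry}_d$ of $c'$ with address $a$ includes every answer port of $c$ that shares a flag number with it. By (ii), it includes every answer port whose address and symbol $(a',\sigma')$ satisfy $I(a',\sigma')\not\subseteq I(a+d,\sigma_d)$, that is, $(a',\sigma')\ne(a+d,\sigma_d)$. By (iii), one of the $N$ answer ports of $c$ is not counted. So the symbol of $c$ at address $a+d$ is $\sigma_d$. By (i) and induction from the root, the $\nm{cfg}$ nodes of the skeleton, which is finite, describe an accepting tree.

\emph{An accepting tree yields a model.} Encode it as a skeleton, with exactly the required flags and no other nodes. Use the true values of $\sigma_{-1},\sigma_0,\sigma_1$, or arbitrary ones when $b=\iota$. For the logic, attach the nodes $\nm{stem}_{b,j}$ with $j\ge2$ and all nodes $\nm t_i$ by $\fc$, and attach the flags by $\ns$. Only (iii) needs to be checked.

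Keep the notation above. The nodes $B$ levels below node $h+i$ of the stem of $c$ are of three sorts: flags numbered $i$ of ports of $c$, nodes $\nm t_{i+1}$ below ports of $c$, and nodes numbered $h+i$ of the next stems. Only those of the first sort are named $\nm{flag}$, and only they are $\ns$-successors. So the XPath expression selects exactly the answer ports of $c$ that share a flag number with the query port. There are $N-1$ of them.

For the trail we must also consider other numbers of iterations. The first star ends at a node $\nm t_i$ or at a flag. Suppose that the second star is skipped. Then so is the third, since the subtree of $\nm t_1$ has height at most $r<B$, and the last star meets no answer port. Otherwise the second star starts at a flag. It is iterated only once, because it arrives at a $\fc$-successor in the stem of $c$. If the third star is now skipped, again no answer port is met. If not, it arrives at a flag, which is a leaf, so it is iterated only once. The trail therefore selects the same $N-1$ answer ports.

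With $N-1$ in binary, the reduction takes time polynomial in $e$ and the input length. This gives \EEXP-hardness. For a machine using polynomial space, $N$ is polynomial and can be written in unary. This gives \EXP-hardness.
\end{proof}

\subsection{Recursive Counts along Short Trails}

By Theorem~\ref{thm:upper}, closed counts along trails of logarithmic length stay in \EXP{} with binary constants. Theorem~\ref{thm:lower} shows that the condition on length cannot be dropped. We now show that closedness cannot be dropped either.

\begin{theorem}\label{thm:short}
There is a constant $\ell_0$ such that satisfiability with binary constants is \EEXP-hard for formulas all of whose trails have length at most $\ell_0$.
\end{theorem}

\begin{proof}
Let $m_0=\fc$ and $m_1=\ns$. We require the following.
\begin{itemize}
\item The root is named $\nm{cfg}_{\iota,J}$ for some $J$.
\item A node named $\nm{cfg}_{b,J}$ satisfies $\dia{\fc,\fc^\star}_{=N}\top$. These $N$ nodes are its \emph{cells}, numbered $1,\dots,N$ downwards. The name of a cell records $b$, $J$, an \emph{old} symbol and a \emph{new} symbol.
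\item The $\ns$-successor of a node $\nm{cfg}_{b,J}$ exists and is named $\nm{fork}_J$. For each $b'\in J$, the $m_{b'}$-successor of a node $\nm{fork}_J$ exists and is named $\nm{cfg}_{b',J'}$ for some $J'$.
\item If $b=\iota$, the new symbols spell the initial configuration. Otherwise each new symbol is obtained by $\nm{step}_b$ from the old symbols of the cell and its two neighbours, with blanks beyond the ends. The set $J$ fits any state carried by a new symbol.
\end{itemize}
These conditions have polynomial size and need only trails of bounded length. Consider a $\nm{cfg}$ node $c$ obtained from the root by these requirements, and the next one $c'$ with index $b\in J$. Let $\pi$ be the word of new symbols of $c$, and $\pi'$ the word of old symbols of $c'$. It remains to express $\pi=\pi'$, for then models exist exactly when accepting trees do.

Let $\nm{cfg}$, $\nm{cell}$, $\nm{old}_\sigma$ and $\nm{new}_\sigma$ be the evident disjunctions of names. The trails
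\[
\nm{next}_b=\ifc^\star,\nm{cfg}?,\ns,m_b,\fc,\fc^\star
\qquad\text{and}\qquad
\nm{prev}_b=\ifc^\star,\nm{cfg}?,\overline{m_b},\ins,\fc,\fc^\star
\]
lead from any cell of $c$ to exactly the cells of $c'$, and from any cell of $c'$ to exactly the cells of $c$. Note that $\ifc^\star$ cannot go past a fork, since a fork is a $\ns$-successor. Define
\begin{align*}
X_b&=\dia{\fc^\star\,|\,(\nm{next}_b,y?)}_{>N-1}\top,\\
\alpha_{b,\sigma}&=(\fc,\fc^\star)\ |\ (\ifc^\star,(\nm{cell}\wedge\neg\nm{old}_\sigma)?)\ |\ (\nm{prev}_b,(X_b\wedge\nm{new}_\sigma)?),\\
Y_b&=\mu y.\bigwedge_{\sigma\in\Delta}\dia{\alpha_{b,\sigma}}_{>N-1}\top .
\end{align*}
All these trails have bounded length.

Suppose that $y$ holds at exactly $j$ cells of $c'$, and let $j'=\min(N,j+1)$. Then $X_b$ holds at cell $i$ of $c$ if and only if $(N-i+1)+j\ge N$, that is, $i\le j'$. Write $|u|_\sigma$ for the number of occurrences of $\sigma$ in a word $u$. From cell $i$ of $c'$, the three alternatives of $\alpha_{b,\sigma}$ select disjoint sets, of total size
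\[
(N-i)+\bigl(i-|\pi'[1..i]|_\sigma\bigr)+|\pi[1..j']|_\sigma .
\]
So the body of $Y_b$ holds at cell $i$ of $c'$ if and only if the multiset of letters of $\pi'[1..i]$ is included in that of $\pi[1..j']$. This does not depend on the value of $y$ outside the cells of $c'$.

Let $j_0$ be the length of the longest common prefix of $\pi$ and $\pi'$. If $j<j_0$, the body holds at exactly the first $j+1$ cells of $c'$. If $j=j_0$, it holds at exactly the first $j_0$ cells, because inclusion for $i=j_0+1$ would force the next letters to be equal. Iterating from the empty set, we see that $Y_b$ holds at exactly the first $j_0$ cells of $c'$. Thus requiring $Y_b$ at all cells with index $b\in\{0,1\}$ expresses $\pi=\pi'$.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Counting in tree logics}
The closest results are those of \cite{count,ijcai,global}; see also \cite{barcenas15}. For counts that are nested or under fixpoints, \cite{count} treats only children, in time $2^{O(nk^l)}$ for largest constant $k$ and nesting depth $l$. Exponential-time bounds were then given for children in \cite{ijcai} and for global counts in \cite{global}. Theorem~\ref{thm:upper} covers these operators together, adds arbitrary trails, and does not depend on the nesting depth. Decidability alone is not at issue, since the logic translates into monadic second-order logic on finite trees \cite{tw}.

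Other formalisms count in different ways. Presburger constraints compare numbers of children \cite{seidl}. Graded CTL counts downward paths and is \EXP-complete with binary constants \cite{bmm}. Two-variable logic with counting on finite trees is EXPSPACE-complete \cite{bck}, and has neither regular trails nor fixpoints.

\paragraph{Counting in graph logics}
The graded $\mu$-calculus counts immediate successors and is \EXP-complete \cite{ksv}. With both converse modalities and nominals it is undecidable on graphs \cite{blmv}. Our colouring argument relies on the tree shape: it uses that connected regions which overlap little at each node can be coloured with few colours.

\paragraph{Path intersection}
Intersection of paths leads to \EEXP-hardness for propositional dynamic logic \cite{ll} and for XPath \cite{tcl}. Our encoding of configurations by address trees is the standard one from such proofs. Theorem~\ref{thm:lower} replaces intersection by one count along a path without unions, using depth to carry the number of a flag from one configuration to the previous one.

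\paragraph{Techniques}
Stage 1 is the use of a nominal from \cite{count,global}, applied only to counts evaluated at one node. The relations $E(v,m)$ of Stage 3 are the usual loop summaries for automata that walk on trees; see for instance \cite{gll}. Certifying distinctness by colours is the idea of colour coding \cite{ayz}, and the greedy step of Lemma~\ref{lem:colour} is the classical colouring of intersection graphs of subtrees \cite{gavril}. The proof of Lemma~\ref{lem:chain} starts each fixpoint iteration from the previous result, as in \cite{el}, and its chains play a role similar to the signatures of \cite{se}. To our knowledge, the two-sided estimates and their exactness along a chain, which allow counting to be eliminated inside fixpoints, are new.

\section{Conclusion}

On finite trees, counting along arbitrary regular trails can be added to the full two-way $\mu$-calculus without leaving \EXP, provided that constants are unary. With binary constants the logic is \EEXP-complete, and so are the basic decision problems for XPath with counting. The weight identifies a large class of formulas for which binary constants still cost only one exponential. It includes outermost, global and child counts, as well as nested closed counts along short trails. We have not optimised the polynomial in the exponent, and we leave its best degree open.

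\end{document}
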